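\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\rng}[2]{[\![#1,#2]\!]}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

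\title{The hardness of listing maximal acyclic sets and positive bases,
with ties to feasible subsystems and flag polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive spanning sets (PSSs) generalize strongly connected digraphs. The
maximal acyclic subdigraphs and the minimal strongly connected spanning
subdigraphs of a digraph can be listed in time polynomial in the size of the
input and the output. We prove that neither result extends to PSSs unless
$\mathrm{P}=\mathrm{NP}$. It is coNP-complete to decide whether every maximal
acyclic set of columns omits at most two columns, and hardness persists for
PSSs in general position. Consequently, unless $\mathrm{P}=\mathrm{NP}$, the
maximal feasible subsystems of a system of linear inequalities cannot be listed
in output-polynomial time. This answers a question left open by Khachiyan,
Boros, Borys, Elbassioni and Gurvich. The same construction shows that it is
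coNP-complete to decide whether a simplicial polytope, given by its vertices,
is flag. For positive bases, hardness appears as soon as one row is appended
to the reduced incidence matrix of a digraph.
\end{abstract}

\paragraph{Keywords}
Positive spanning sets; Positive bases; Acyclic matrices; Maximal feasible
subsystems; Flag polytopes; Enumeration complexity.

\paragraph{2020 Mathematics Subject Classification}
05C20; 15A39; 52B35; 52B55; 68Q17.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An infeasible system of linear inequalities can be repaired by discarding some
of its constraints. The repairs that discard nothing needlessly are the
inclusion-wise maximal feasible subsystems, a basic object in infeasibility
analysis~\cite{Chinneck}. Linear programming finds one of them in polynomial
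time. Since there may be exponentially many, an algorithm that lists them all
is considered efficient if it is \emph{output-polynomial}, that is, if its
running time is polynomial in the combined size of the input and the output.

A positive spanning set, or PSS, is a matrix whose columns generate the whole
space as a cone~\cite{Davis}. Cornaz, Kerleau and Royer~\cite{CKR}, building on
work of Marcus~\cite{Marcus}, treat these matrices as generalized strongly
connected digraphs. They extend acyclicity, circuits and ear decompositions to
this setting, where positive bases take the place of minimally strongly
connected digraphs. A set of columns of $\mD$ is acyclic exactly when the
corresponding inequalities of $\mD^\top\vy\ge\one$ have a common solution.

For digraphs, both kinds of extremal substructures can be listed efficiently.
Schwikowski and Speckenmeyer~\cite{SS} proved this for maximal acyclic
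subdigraphs, and Boros, Elbassioni, Gurvich and Khachiyan~\cite{BEGK} for
minimal strongly connected spanning subdigraphs. The matrix versions are among
the four geometric enumeration problems studied in~\cite{BEGK,KBBEG}, which are
shown in Table~\ref{tab:four}. Those works prove that listing maximal
non-spanning sets is NP-hard, and that listing positive bases is at least as
hard as listing the minimal transversals of a hypergraph, a problem solvable in
quasi-polynomial time. Khachiyan et al.~\cite{KBBEG} also prove hardness for
minimal \emph{infeasible} subsystems, and for the maximal feasible subsystems
that contain a \emph{prescribed} set of inequalities. They leave open the
complexity of listing all maximal feasible subsystems. To our knowledge, that
question and the two middle rows of the table have remained unresolved.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
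Sets of columns & Name in~\cite{BEGK,KBBEG} & Complexity of listing\\
\hline
maximal not positively spanning & anti-bodies & NP-hard~\cite{BEGK}\\
maximal acyclic & anti-simplices & NP-hard (Theorem~\ref{th:main})\\
positive bases & bodies & NP-hard (Theorem~\ref{th:bases})\\
circuits & simplices & as for vertices of polytopes\\
\hline
\end{tabular}
\caption{The four enumeration problems. Here NP-hard refers to deciding whether
a given list misses a solution.}
\label{tab:four}
\end{table}

In this paper, we settle these questions. Our main result is that it is
coNP-complete to decide whether every maximal acyclic set omits at most two
columns. The proof constructs, from a Boolean formula, a simple polytope whose
minimal families of facets with empty intersection are all pairs, except for
families that encode satisfying assignments. Hiding such assignments among a
short list of trivial solutions is a standard strategy~\cite{LLR,KBBEG}. The
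difficulty here is that no inequality is prescribed, so every auxiliary
inequality may create exponentially many unwanted solutions. The result on
positive bases is much simpler, and we derive it from a theorem
of~\cite{KBBEG}.

Section~\ref{sec:digraphs} collects the results we quote on digraphs and
satisfiability. Section~\ref{sec:pss} translates acyclicity into the language
of polytopes. The construction and the main theorem are in
Section~\ref{sec:main}. Section~\ref{sec:apps} deals with feasible subsystems,
flag polytopes and positive bases.

\paragraph{Notations}
Vectors and matrices are written in bold, and inequalities between vectors are
entrywise. We write $\zero$ and $\one$ for the vectors of zeros and of ones,
$\ve_i$ for the coordinate vectors, and $\rng{a}{b}$ for the set of integers
from $a$ to $b$. Columns and inequalities are identified with their indices.
The words minimal and maximal always refer to inclusion. In algorithmic
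statements, numbers are rational and encoded in binary, and the dimension is
part of the input. We use freely that linear programs are solvable in
polynomial time~\cite{Schrijver}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Digraphs and hard problems}
\label{sec:digraphs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The \emph{incidence matrix} of a digraph $G=(V,A)$ has a column $\ve_v-\ve_u$
for each arc $(u,v)$. Deleting one row gives a \emph{reduced incidence matrix},
which is a network matrix. Its nonnegative null vectors are the
\emph{circulations} of $G$, namely the nonnegative combinations of
characteristic vectors of directed circuits. When arcs carry weights, a circuit
is \emph{negative} if its total weight is negative.

\begin{theorem}[{\cite{KBBEG}}]
\label{th:negative}
Given a digraph with rational arc weights and a list of some of its negative
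circuits, it is NP-complete to decide whether there is a negative circuit
outside the list.
\end{theorem}

Theorem~\ref{th:negative} is needed only for positive bases. The main reduction
starts from a restricted form of satisfiability.

\begin{definition}[Sparse formula]
A formula in conjunctive normal form is \emph{sparse} if it has at least two
clauses, each clause has one, two or three literals, and every variable occurs
exactly twice positively and once negatively.
\end{definition}

The following fact is standard~\cite{Tovey}, and we recall its short proof.

\begin{proposition}
\label{prop:sat}
Satisfiability of sparse formulas is NP-complete.
\end{proposition}
\begin{proof}
In an instance of 3-SAT, replace the $r$ occurrences of each variable by new
variables $z_1,\dots,z_r$, and add the clauses $\neg z_i\vee z_{i+1}$, with
indices modulo $r$. This preserves satisfiability. Each new variable occurs
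three times and with both signs. Negate those that occur twice negatively.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Positive spanning sets}
\label{sec:pss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first fix terminology, following~\cite{CKR}. We then explain how to obtain a
PSS with prescribed acyclic sets from a polytope.

\subsection{Definitions and acyclic sets}

\begin{definition}
Let $\mD\in\R^{n\times m}$ and $\cW\subseteq\rng{1}{m}$.
\begin{enumerate}[(i)]
\item The set $\cW$ is \emph{positively spanning} if every vector of $\R^n$ is a
nonnegative combination of its columns. A minimal such set is a \emph{positive
basis}. The matrix $\mD$ is a \emph{PSS} if $\rng{1}{m}$ is positively spanning.
\item The set $\cW$ is \emph{acyclic} if no nonzero $\vu\ge\zero$ with support in
$\cW$ satisfies $\mD\vu=\zero$. A minimal set that is not acyclic is a
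\emph{circuit}.
\item The matrix $\mD$ is in \emph{general position} if any $n$ of its columns
are linearly independent.
\end{enumerate}
\end{definition}

By Gordan's lemma, $\cW$ is acyclic if and only if the inequalities of
$\mD^\top\vy\ge\one$ indexed by $\cW$ have a common solution. The null vectors
supported on a circuit form a line, spanned by a vector that is positive on the
circuit. Indeed, a second null vector could be used to cancel an entry while
keeping the others nonnegative. Hence all proper subsets of a circuit are
linearly independent.

For a reduced incidence matrix, acyclic sets are acyclic subdigraphs, and
positively spanning sets are strongly connected spanning subdigraphs.

\subsection{Connection with polytopes}

Let $P=\{\vp\in\R^k:\mA\vp\le\vb\}$ be nonempty and bounded, with $k\ge1$ and
$\mA\in\R^{m\times k}$.

\begin{definition}[Attainable set]
A set $\cX\subseteq\rng{1}{m}$ is \emph{attainable} if all its inequalities are
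tight at a common point of $P$. The system $\mA\vp\le\vb$ is
\emph{nondegenerate} if, for every attainable set, the corresponding rows of
$\mA$ are linearly independent.
\end{definition}

For a nondegenerate system, the slacks of the inequalities tight at a point can
be varied independently near that point. Thus $P$ is a simple polytope of
dimension $k$, some point satisfies all inequalities strictly, and the maximal
attainable sets have exactly $k$ elements.

The next proposition is Gale duality, as used for PSSs in~\cite{Marcus},
followed by a perturbation.

\begin{proposition}
\label{prop:gale}
Given a nondegenerate rational system of $m\ge k+2$ inequalities defining a
nonempty bounded set $P\subset\R^k$, one can compute in polynomial time an
integer PSS in general position, with $m$ columns, whose acyclic sets are
exactly the complements of the unattainable sets.
\end{proposition}
\begin{proof}
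Fix $\vp_0$ with $\mA\vp_0<\vb$. Suppose that $\tau\vb-\mA\vp\ge\zero$ with
$\tau\le0$. Then $\mA(\vp-\tau\vp_0)\le\tau(\vb-\mA\vp_0)\le\zero$. Boundedness
gives $\vp=\tau\vp_0$, and then $\tau=0$. It follows that the map
$(\tau,\vp)\mapsto\tau\vb-\mA\vp$ is injective, and that the nonzero
nonnegative vectors in its image are the positive multiples of the vectors
$\vb-\mA\vp$ with $\vp\in P$.

Let $n=m-k-1$. By Gaussian elimination, compute an integer matrix
$\mD\in\R^{n\times m}$ whose null space is this image. A set is then acyclic
for $\mD$ if and only if its complement is unattainable. In particular, $\mD$
has circuits, and each has $m-k=n+1$ elements. All $n\times n$ minors within a
circuit are therefore nonzero.

To reach general position, let $\mV=(j^{\,i-1})\in\R^{n\times m}$ and
$\mD(t)=\mD+t\mV$. Each $n\times n$ minor of $\mD(t)$ is an integer polynomial
in $t$, and it is nonzero because its leading coefficient is a Vandermonde
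determinant. Its coefficients are bounded in absolute value by $B=n!\,(2M)^n$,
where $M$ bounds the absolute values of the entries of $\mD$ and $\mV$. Put
$t_0=1/(B+1)$. On $(0,t_0]$, each minor has the sign of its lowest nonzero
coefficient.

By Cramer's rule, whether $n+1$ columns form a circuit depends only on the
signs of their $n\times n$ minors. Hence every circuit of $\mD$ is a circuit of
$\mD(t_0)$. Conversely, a circuit of $\mD(t_0)$ has $n+1$ elements and is a
circuit of $\mD(t)$ for all $t\in(0,t_0]$. A limit of normalized null vectors
as $t\to0$ shows that it contains a circuit of $\mD$, to which it must be
equal. The two matrices thus have the same acyclic sets. Finally, a circuit of
$n+1$ columns is positively spanning, so $(B+1)\mD(t_0)$ is the required PSS.
\end{proof}

\begin{example}
Let $P$ be the unit square, with opposite sides numbered $1,2$ and $3,4$. The
minimal unattainable sets are $\{1,2\}$ and $\{3,4\}$. Their complements are
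the maximal acyclic sets of $\mD=\begin{bmatrix}1&1&-1&-1\end{bmatrix}$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximal acyclic sets of positive spanning sets}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By Proposition~\ref{prop:gale}, it suffices to encode a formula in the minimal
unattainable sets of a nondegenerate system. We define such a system and then
determine all of its attainable sets.

\subsection{The polytope of a formula}

Let $\Phi$ be a sparse formula with clauses $1,\dots,q$. An occurrence $o$ of a
literal lies in a clause $c(o)$, at a position $j(o)\in\{1,2,3\}$. For a
variable $v$, we write $v_0$ for its negative occurrence and $v_1,v_2$ for its
positive occurrences. Set
\[
\delta=3q^2,\qquad L=10q^3 .
\]
We use a coordinate $x_o$ for each occurrence and a coordinate $w_c$ for each
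clause. We also set $w_0=-\delta$, which is a constant. The polytope $P_\Phi$
is defined by the following system.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
(Z_o) & x_o\ge j(o) & \text{for each occurrence } o,\\
(U_o) & x_o\le 11L & \text{for each occurrence } o,\\
(K_{v,i}) & x_{v_0}+x_{v_i}\ge 5iL & \text{for each variable $v$ and } i\in\{1,2\},\\
(S_o) & w_{c(o)}\le x_o & \text{for each occurrence } o,\\
(T_{c,d}) & w_c-w_d\le L+\delta+(c-d)^2 &
   \text{for } c\in\rng{1}{q},\ d\in\rng{0}{q},\ c\ne d,\\
(H) & w_1+\dots+w_q\ge -L/2. &
\end{array}
\]
Note that $T_{c,0}$ reads $w_c\le L+c^2$. Together with $H$, $Z_o$ and $U_o$,
these inequalities show that $P_\Phi$ is bounded.

Making $S_o$ tight stands for selecting the literal $o$ in its clause. The
inequalities $K_{v,i}$ prevent opposite literals from being selected together.
A clause with a selected literal has $w_c>0$, so $H$ cannot be tight when every
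clause has one. On its own, the ceiling $T_{c,0}$ would behave like an extra
literal that is always true, and would create exponentially many minimal
unattainable sets. The inequalities $T_{c,d}$ with $d\ge1$ remove these sets by
separating each ceiling from $H$. They create no large minimal unattainable
sets of their own, since a tight $T_{c,d}$ comes with a negative coordinate
$w_d$ through which $H$ can be reached. The terms $j(o)$ and $(c-d)^2$ remove
degeneracy.

Let $\cX$ be a set of inequalities of the system. An occurrence $o$ is
\emph{active} if $Z_o\in\cX$ or $S_o\in\cX$. Let
$\cM=\{(c,d):T_{c,d}\in\cX\}$. A clause is \emph{high} if it is the first entry
of a pair in $\cM$, \emph{low} if it is the second entry of such a pair, and
\emph{middle} if it is neither. The index $0$ is not a clause.

\begin{definition}[Admissible and full sets]
The set $\cX$ is \emph{admissible} if it obeys the following rules.
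\begin{enumerate}[(R1)]
\item If $v_0$ is active, then $v_1$ and $v_2$ are inactive. If
$K_{v,1}\in\cX$, then $v_2$ is inactive.
\item If $U_o\in\cX$, then no other member of $\cX$ involves $x_o$.
\item If $S_o,Z_{o'}\in\cX$ and $c(o)=c(o')$, then $j(o)\le j(o')$.
\item No clause is both high and low. If $S_o\in\cX$, then $c(o)$ is not low.
If $Z_o\in\cX$, then $c(o)$ is not high.
\item If $(c,d),(c',d')\in\cM$ and $c<c'$, then $d\le d'$.
\item If $H\in\cX$, then $\cM$ contains no pair $(c,0)$.
\end{enumerate}
The set $\cX$ is \emph{full} if it contains $H$ and, for every clause $c$, some
$S_o$ with $c(o)=c$.
\end{definition}

Subsets of admissible sets are admissible. Moreover, every violation of a rule
is witnessed by two inequalities, so a set that is not admissible contains a
pair that is not admissible.

\subsection{The attainable sets}

We show that a set is attainable if and only if it is admissible and not full,
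starting with necessity.

\begin{lemma}
\label{le:necessary}
Every attainable set is admissible and not full.
\end{lemma}
\begin{proof}
Let $\cX$ be tight at a point of $P_\Phi$. At this point $x_o\ge1$ for all $o$,
and $w_c\le L+q^2\le 2L$ for all $c$. Hence $x_o\le2L$ whenever $o$ is active.

The inequalities $K_{v,i}$ now give the first part of (R1). If $K_{v,1}$ is
tight, then $x_{v_0}<5L$, so $x_{v_2}>5L$, which gives the second part. If
$x_o=11L$, then $o$ is inactive and any $K_{v,i}$ involving $x_o$ is slack,
which is (R2). Rule (R3) follows from
$j(o)\le x_o=w_{c(o)}\le x_{o'}=j(o')$.

For (R4), it suffices to show that $w_d<0$ for low clauses $d$ and $w_c>3$ for
high clauses $c$. Let $(c,d)\in\cM$. If $d=0$, then $w_c=L+c^2>3$. Suppose that
$d\ge1$. Then $w_d\le w_c-L-\delta\le q^2-\delta<0$. Comparing $T_{c',d}$ with
the tight inequality $T_{c,d}$ gives $w_{c'}\le w_c+q^2$ for every clause
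$c'\ne d$. Inequality $H$ therefore yields
\[
-L/2\le q\,w_c+q^3-L,
\]
so that $w_c\ge4q^2>3$.

Next, let $(c,d),(c',d')\in\cM$. By (R4), we have $c\ne d'$ and $c'\ne d$, so
$T_{c,d'}$ and $T_{c',d}$ belong to the system. Adding them, and using that
$T_{c,d}$ and $T_{c',d'}$ are tight, we get
\[
(c-d)^2+(c'-d')^2\le(c-d')^2+(c'-d)^2 .
\]
This says that $(c'-c)(d'-d)\ge0$, which proves (R5).

If $T_{c,0}$ is tight, the inequalities $T_{c,d}$ give $w_d\ge-\delta-q^2=-4q^2$
for every clause $d$. The sum in $H$ is then at least $-4q^3>-L/2$, which
proves (R6). Finally, if every clause has a tight $S_o$, then all $w_c$ are
positive and $H$ is slack. Thus $\cX$ is not full.
\end{proof}

For the converse, we need to make the inequalities indexed by $\cM$ tight
simultaneously. The next lemma is the classical lifting that gives the
staircase triangulation of a product of two simplices~\cite{DRS}.

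\begin{lemma}
\label{le:staircase}
Let $\cM\subseteq\rng{1}{q}\times\rng{0}{q}$ satisfy \textup{(R5)}. There are
numbers $\alpha_1,\dots,\alpha_q$ and $\beta_0,\dots,\beta_q$ in $[-2q^2,q^2]$,
with $\beta_0=0$, such that $\alpha_c+\beta_d\le(c-d)^2$ for all $c$ and $d$,
with equality when $(c,d)\in\cM$.
\end{lemma}
\begin{proof}
Define
\[
s_i=\max\bigl(\{0\}\cup\{d:(c,d)\in\cM,\ c<i\}\bigr),\qquad
\varphi(c)=\sum_{i=1}^c s_i,
\]
and $\psi(d)=\max\{cd-\varphi(c):c\in\rng{0}{q}\}$. On $\rng{0}{q}$, both
$\varphi$ and $\psi$ take values in $[0,q^2]$, and $\psi(0)=0$. If
$(c,d)\in\cM$, then $s_i\le d$ for $i\le c$ and $s_i\ge d$ for $i>c$, so the
maximum defining $\psi(d)$ is reached at $c$. Take $\alpha_c=c^2-2\varphi(c)$
and $\beta_d=d^2-2\psi(d)$. The claim follows from
\[
\alpha_c+\beta_d=(c-d)^2+2\bigl(cd-\varphi(c)-\psi(d)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}
\label{le:sufficient}
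Every admissible set that is not full is attainable. In particular, $P_\Phi$
is nonempty.
\end{lemma}
\begin{proof}
Let $\cX$ be admissible and not full. We build a suitable point in four steps.

\emph{Step 1: the inequalities $T_{c,d}$.}
Take $\alpha_c$ and $\beta_d$ from Lemma~\ref{le:staircase}. For a parameter
$\theta\in[\delta,L]$, set
\[
w_c=
\begin{cases}
\theta+\alpha_c & \text{if $c$ is high},\\
\theta-L-\delta-\beta_c & \text{if $c$ is low},\\
\min\bigl(\{3\}\cup\{j(o):Z_o\in\cX,\ c(o)=c\}\bigr) & \text{if $c$ is middle}.
\end{cases}
\]
These values lie in $[q^2,L+q^2]$, in $[-L-q^2,-q^2]$ and in $[1,3]$,
respectively. We check $T_{c,d}$ in all cases.
\begin{itemize}
\item If $c$ is not high, then $w_c-w_d\le3+L+q^2\le L+\delta$.
\item If $d$ is high or middle, then $w_c-w_d\le L+q^2\le L+\delta$.
\item If $c$ is high and $d$ is low, then $w_c-w_d=L+\delta+\alpha_c+\beta_d$.
Hence $T_{c,d}$ holds, and it is tight when $(c,d)\in\cM$.
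\item If $c$ is high and $d=0$, then $w_c=\theta+\alpha_c\le L+c^2$, with
equality when $(c,0)\in\cM$ and $\theta=L$.
\end{itemize}

\emph{Step 2: the inequality $H$.}
For $\theta=L$, every $w_c$ is at least $-4q^2$, so their sum exceeds $-L/2$.
If $H\notin\cX$, we keep $\theta=L$.

Suppose now that $H\in\cX$. By (R6), the inequalities $T_{c,d}$ in $\cX$ are
tight for every $\theta$. If some clause is low, then at $\theta=\delta$ the sum
is at most $-L+4q^3<-L/2$. We choose an intermediate $\theta$ at which it equals
$-L/2$.

If no clause is low, then $\cM$ is empty and all clauses are middle. Since
$\cX$ is not full, some clause $c_0$ contains no occurrence $o$ with
$S_o\in\cX$. We decrease $w_{c_0}$ until $H$ is tight. Then
$-L/2-3q\le w_{c_0}<0$. All differences $w_c-w_d$ remain at most $L$, so every
$T_{c,d}$ still holds.

\emph{Step 3: the inequalities $Z_o$ and $S_o$.}
If $Z_o\in\cX$, then $c(o)$ is not high, so $w_{c(o)}\le j(o)$. If $S_o\in\cX$,
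then $c(o)$ is neither low nor equal to $c_0$. In that case
$w_{c(o)}\ge j(o)$, by (R3) for a middle clause and because $q^2\ge4$ for a
high clause. For each active occurrence, we may therefore set
\[
x_o=\max\{j(o),w_{c(o)}\}\in[1,2L].
\]
Both $Z_o$ and $S_o$ then hold, and they are tight when they belong to $\cX$.
For an inactive occurrence, any value $x_o\in[2L,11L]$ satisfies $Z_o$, $S_o$
and $U_o$.

\emph{Step 4: the inequalities $K_{v,i}$ and $U_o$.}
Start with $x_o=11L$ for every inactive occurrence. By (R1), all inequalities
$K_{v,i}$ hold. For each variable $v$ with some $K_{v,i}$ in $\cX$, we make the
following changes.
\begin{itemize}
\item Suppose that $v_0$ is active, so that $v_1$ and $v_2$ are inactive. For
each $K_{v,i}\in\cX$, set $x_{v_i}=5iL-x_{v_0}\in[3L,10L]$.
\item Suppose that $v_0$ is inactive and $K_{v,1}\in\cX$, so that $v_2$ is
inactive. If $v_1$ is inactive, set $x_{v_1}=2L$. Then set
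$x_{v_0}=5L-x_{v_1}\in[3L,5L]$. If $K_{v,2}\in\cX$, also set
$x_{v_2}=10L-x_{v_0}\in[5L,7L]$.
\item Suppose that $v_0$ is inactive, $K_{v,1}\notin\cX$ and $K_{v,2}\in\cX$. If
$v_2$ is inactive, set $x_{v_2}=2L$. Then set
$x_{v_0}=10L-x_{v_2}\in[8L,10L]$.
\end{itemize}
In each case both inequalities $K_{v,i}$ hold, and those in $\cX$ are tight. We
have changed only inactive coordinates that appear in a member $K_{v,i}$ of
$\cX$. By (R2), every $U_o\in\cX$ is still tight.
\end{proof}

It remains to verify the nondegeneracy required by Proposition~\ref{prop:gale}.

\begin{lemma}
\label{le:simple}
The system defining $P_\Phi$ is nondegenerate.
\end{lemma}
\begin{proof}
Let $\cX$ be attainable, hence admissible and not full. Consider a vanishing
linear combination of its rows. We show that all multipliers are zero.

By (R2), the multiplier of each $U_o\in\cX$ is zero. Let $K_{v,2}\in\cX$. If
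$v_2$ is inactive, then $K_{v,2}$ is the only member of $\cX$ involving
$x_{v_2}$. If $v_2$ is active, then by (R1) it is the only member involving
$x_{v_0}$. Its multiplier is therefore zero. The same then holds for
$K_{v,1}$, since one of $v_0$ and $v_1$ is inactive.

The coordinate $x_o$ now shows that the multipliers of $Z_o$ and $S_o$ vanish
unless both inequalities are in $\cX$. In the latter case we call $c(o)$
\emph{pinned}. The two rows then contribute only to the coordinate $w_{c(o)}$,
and this contribution is zero only if both multipliers are. By (R3), a pinned
clause has only one such occurrence. By (R4), it is middle.

Suppose that $H\in\cX$. Some clause is not pinned, as $\cX$ is not full. Add up
the coefficients of $w_c$ over all unpinned clauses. By (R6), each
$T_{c,d}\in\cX$ involves two unpinned clauses and contributes zero. Hence the
multiplier of $H$ is zero. Whether or not $H\in\cX$, the pinned coordinates now
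show that the multipliers of all $Z_o$ and $S_o$ are zero.

Let $\cM'\subseteq\cM$ index the remaining nonzero multipliers, and suppose
that it is nonempty. Let $(c,d)$ be its lexicographically largest pair. Since
$c$ is not low, cancelling $w_c$ requires a pair $(c,d')\in\cM'$ with $d'<d$.
Thus $d\ge1$. Since $d$ is not high, cancelling $w_d$ requires a pair
$(c',d)\in\cM'$ with $c'<c$. The pairs $(c',d)$ and $(c,d')$ contradict (R5).
\end{proof}

\subsection{The main theorem}

The three lemmas on attainable sets combine as follows.

\begin{proposition}
\label{prop:polytope}
For a sparse formula $\Phi$ with $q$ clauses, $P_\Phi$ is a simple polytope, and
its inequalities define distinct facets. The minimal unattainable sets are
\begin{enumerate}[(i)]
\item the pairs that are not admissible, and
\item the sets $\{H,S_{o_1},\dots,S_{o_q}\}$, where $o_c$ is an occurrence in
clause $c$ and no two of $o_1,\dots,o_q$ are opposite literals.
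\end{enumerate}
In particular, all minimal unattainable sets are pairs if and only if $\Phi$ is
unsatisfiable.
\end{proposition}
\begin{proof}
Every singleton is attainable by Lemma~\ref{le:sufficient}, so the first claim
follows from Lemma~\ref{le:simple}. By Lemmas~\ref{le:necessary}
and~\ref{le:sufficient}, a set is unattainable exactly when it contains an
inadmissible pair or is full. The minimal such sets are the inadmissible pairs
and the admissible sets of the form $\{H,S_{o_1},\dots,S_{o_q}\}$. For a set of
this form, the only rule that can fail is the first part of (R1). This
gives~(ii). Sets of type~(ii) have $q+1\ge3$ elements, and they exist if and
only if $\Phi$ is satisfiable.
\end{proof}

\begin{theorem}
\label{th:main}
Given a rational matrix, it is coNP-complete to decide whether every maximal
acyclic set omits at most two columns. The problem remains coNP-hard for integer
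PSSs in general position. Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial
algorithm lists the maximal acyclic sets of such PSSs.
\end{theorem}
\begin{proof}
A maximal acyclic set that omits at least three columns can be verified by
linear programming, so the problem is in coNP. Given a sparse formula $\Phi$,
the system defining $P_\Phi$ has $O(q^2)$ inequalities, with integer data of
magnitude $O(q^3)$. Proposition~\ref{prop:gale} turns it, in polynomial time,
into an integer PSS in general position. The maximal acyclic sets of this PSS
are the complements of the minimal unattainable sets. Hardness thus follows
from Propositions~\ref{prop:sat} and~\ref{prop:polytope}.

Suppose that an output-polynomial listing algorithm exists. A matrix with $m$
columns has $O(m^2)$ column sets that omit at most two columns. On a
yes-instance, the algorithm therefore stops within a fixed polynomial of the
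input size. Run it for that many steps, and answer yes if and only if it has
stopped and every listed set omits at most two columns. This decides a
coNP-hard problem in polynomial time.
\end{proof}

The maximal acyclic sets that omit at most two columns can be found by
inspection, so it is also coNP-complete to decide whether a given list of
maximal acyclic sets is complete. The last argument of the proof also shows that
an output-quasi-polynomial algorithm would solve every problem of NP in
quasi-polynomial time.

\begin{remark}
With one column in place of two, the problem is polynomial. Suppose that the set
of all columns is not acyclic, and let $\cI$ consist of the columns whose
individual removal leaves an acyclic set. A maximal acyclic set omits at least
two columns if and only if it contains $\cI$. Such a set exists if and only if
$\cI$ is acyclic.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
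\section{Applications and positive bases}
\label{sec:apps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first draw two consequences of Section~\ref{sec:main}, and then turn to the
third row of Table~\ref{tab:four}.

\subsection{Feasible subsystems and flag polytopes}

The first consequence answers the question from~\cite{KBBEG}.

\begin{corollary}
Given a rational system of linear inequalities, it is coNP-complete to decide
whether every maximal feasible subsystem omits at most two inequalities. Unless
$\mathrm{P}=\mathrm{NP}$, the maximal feasible subsystems cannot be listed in
output-polynomial time.
\end{corollary}
\begin{proof}
Membership in coNP follows from linear programming. The maximal feasible
subsystems of $\mD^\top\vy\ge\one$ are the maximal acyclic sets of $\mD$, so
Theorem~\ref{th:main} applies.
\end{proof}

A \emph{missing face} of a simplicial polytope is a minimal set of vertices that
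lies in no facet. The missing faces correspond to the minimal monomial
generators of the Stanley--Reisner ideal of the boundary complex. The polytope
is \emph{flag} if all its missing faces are pairs.

\begin{corollary}
For a simplicial polytope given by the rational coordinates of its vertices,
it is coNP-complete to decide whether it is flag. Unless
$\mathrm{P}=\mathrm{NP}$, its missing faces cannot be listed from this input in
output-polynomial time.
\end{corollary}
\begin{proof}
A missing face with at least three vertices can be verified by linear
programming. For hardness, compute a rational interior point of $P_\Phi$ and
take the polar about that point. By Proposition~\ref{prop:polytope}, the polar
is simplicial and has one vertex for each inequality, with explicit
coordinates. Its missing faces are the minimal unattainable sets, so it is flag
if and only if $\Phi$ is unsatisfiable. The statement on listing follows as in
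Theorem~\ref{th:main}.
\end{proof}

\subsection{Positive bases and weighted digraphs}

The matrices of Theorem~\ref{th:main} are of no use for positive bases. In
general position, the positive bases are the circuits. They correspond to the
vertices of a simple polytope, which can be listed efficiently~\cite{AF}. We
instead use matrices that differ by a single row from the tractable case of
digraphs~\cite{BEGK}.

\begin{theorem}
\label{th:bases}
Given a rational matrix and a list of some of its positive bases, it is
coNP-complete to decide whether the list is complete. Unless
$\mathrm{P}=\mathrm{NP}$, positive bases cannot be listed in output-polynomial
time. Both statements hold for PSSs obtained by appending one row to the
reduced incidence matrix of a strongly connected digraph.
\end{theorem}
\begin{proof}
A positive basis outside the list can be verified by linear programming. For
hardness, let $G=(V,A)$ be a weighted digraph as in Theorem~\ref{th:negative}.
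We may assume that it has a negative circuit, since this can be tested in
polynomial time. Let $\omega$ exceed the sum of the absolute values of the
weights. Add a vertex $r$ and, for each $v\in V$, two vertices $v',v''$ and the
four arcs
\[
(r,v'),\quad(v',v),\quad(v,v''),\quad(v'',r),
\]
each of weight $\omega$. Call $A_0$ the set of new arcs. Every circuit that
meets $A_0$ has positive weight. Let $\mD\in\R^{n\times m}$ be the incidence
matrix of the new digraph, with row $r$ deleted and the row of weights appended
as row $n$.

We claim that a set $\cW$ of arcs is positively spanning if and only if it
contains $A_0$ and a negative circuit of $G$. Suppose first that $\cW$ is
positively spanning. Every row then has entries of both signs in $\cW$. The
rows $v'$ and $v''$ have only two nonzero entries each, so $A_0\subseteq\cW$.
Writing $-\ve_n$ as a nonnegative combination of columns of $\cW$ gives a
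circulation of negative weight. Hence $\cW$ contains a negative circuit, which
must lie in $G$.

Conversely, suppose that $\cW$ contains $A_0$ and a negative circuit. The
columns of this circuit add up to a negative multiple of $\ve_n$, and those of a
circuit in $A_0$ add up to a positive multiple. For each vertex $u\ne r$, the
set $A_0$ contains a path from $r$ to $u$ and a path from $u$ to $r$. Their
columns add up to $\ve_u$ and $-\ve_u$, up to multiples of $\ve_n$. Hence $\cW$
is positively spanning.

The positive bases of $\mD$ are thus the sets $A_0\cup C$, where $C$ is a
negative circuit of $G$, and Theorem~\ref{th:negative} gives coNP-hardness. An
output-polynomial algorithm would decide whether a list is complete, by running
it for the time allowed for an output of that size.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
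\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Ear decompositions carry over from strongly connected digraphs to positive
spanning sets~\cite{CKR}. We have shown that, unless $\mathrm{P}=\mathrm{NP}$,
efficient listing of maximal acyclic sets and of minimal spanning sets does not.
Three of the four problems in Table~\ref{tab:four} are now known to be hard, and
so is the listing of maximal feasible subsystems.

Our construction does not settle the fourth problem, which is vertex
enumeration for bounded polyhedra, because $P_\Phi$ has exponentially many
vertices whether or not $\Phi$ is satisfiable. Two further questions concern
the boundary with digraphs. One is whether maximal acyclic sets are hard to list
for an incidence matrix with one extra row. The other is whether positive bases
can be listed in output-polynomial time for all totally unimodular matrices.

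\end{document}
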